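# What a Memory Trace Never Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory trace summarizes the history of a partially observable environment by an exponential moving average. With a rational forgetting factor it encodes finite histories without loss. We ask what survives in a continuing task: which facts can be read from the trace after an arbitrarily long delay, given unlimited precision and an arbitrary decoder? We determine this *long-term memory* for every stationary ergodic environment and every rational forgetting factor. For independent observations, an explicit threshold divides the observations into rare and common ones. The time and identity of every rare observation remain exactly recoverable forever, whereas the information about which common observation occurred tends to zero. For dependent observations, the long-term memory is generated, up to zero entropy, by the fractional parts of finitely many integer combinations of trace coordinates. We deduce the limiting return error in delayed recall tasks, and show that two traces that each forget everything can together remember everything.

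## 1 Introduction

An agent in a partially observable environment may need an observation long after receiving it. Eberhard, Muehlebach and Vernade (2025) propose to store the past in the *memory trace*
$$z_t=\lambda z_{t-1}+(1-\lambda)y_t .$$
In their T-maze, a cue fades while the agent walks down a corridor, but it never disappears. More generally, they prove that the trace is injective on finite histories when λ is rational. It is tempting to conclude that limited precision is the only reason for a trace to forget.

Their learning problem, however, is posed on infinite histories, where injectivity can fail. This article asks what the *exact* trace then remembers about the distant past. One might expect a little information about everything. For independent observations, we find that it remembers some things perfectly and the others not at all.

For example, let two corridor tiles appear with probability 0.45 each, and two cues with probability 0.05 each. For rational λ, Theorem 5.2 gives three regimes.

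| Forgetting factor | What survives an arbitrarily long delay |
|---|---|
| λ ≤ 0.535… | every observation, without error |
| 0.535… < λ ≤ 0.821… | every cue and its time, without error, and nothing else |
| λ > 0.821… | nothing |

In the last regime, recall of a distant cue tends to chance level, whatever the Lipschitz constant of the value estimate. Slower forgetting thus destroys long-term memory.

Our main result, Theorem 5.1, identifies the long-term memory for all stationary ergodic observations. Its proof rests on one observation: revealing the long-term memory to someone who already knows the trace and all later observations tells them nothing. We compute the information lost by the trace with and without this side information, and equate the two answers.

## 2 Related work

Linear recurrent memories are commonly assessed by linear reconstruction of delayed inputs (Jaeger, 2002). Zhao et al. (2026) study their use for decoding hidden states, and Singh (2026) observes empirically that moving averages lose token identity. We allow every measurable decoder, so our negative results apply to all architectures built on the trace.

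For independent observations, the law of the trace is a self-similar measure. Feng and Hu (2009) express its dimension through the information that the trace carries about the latest observation. This dimension has been computed under separation assumptions by Hochman (2014; 2015) and, for ergodic inputs on the line, by Jordan and Rapaport (2021). After work of Varjú (2019) and Rapaport (2022), separation was removed for independent inputs on the line by OpenAI (2026) and by Kittle and Kogler (2026), who also report an extension to higher dimensions. Rapaport (2026) treats diagonal systems, and absolute continuity at rational parameters is studied in arXiv:2612.33422.

Dimension measures how much information a trace holds. It does not say which information, or for how long. Our question concerns a tail σ-algebra, which to our knowledge has not been determined before. We need a dimension formula that holds conditionally on an arbitrary invariant σ-algebra, and we prove one in Appendix B. The unconditional formula is of the type cited above and is not our contribution.

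## 3 Preliminaries

**Traces.** The observation space $\mathcal Y=\{y^1,\dots,y^K\}$ is the standard basis of $\mathbb R^K$. The process $(y_t)_{t\in\mathbb Z}$ is stationary and ergodic. An example is the stationary output of a POMDP under a fixed policy with irreducible state chain. We work on the space of trajectories, with shift $y_t\circ T=y_{t+1}$, and complete all σ-algebras. Dropping the factor $1-\lambda$, we write
$$z_t\doteq\sum_{k\ge0}\lambda^ky_{t-k},\qquad w_n\doteq(y_0,\dots,y_{1-n}),\qquad s_n\doteq\sum_{k<n}\lambda^ky_{-k}.$$
Thus $z_0=s_n+\lambda^nz_{-n}$. We put $\chi\doteq\log(1/\lambda)$. Except in Section 5.3 and Example A.1, $\lambda=a/b\in(0,1)$ is rational and in lowest terms. Then $s_n$ determines $w_n$, by *finite injectivity* (Eberhard et al., 2025, Theorem 4.1).

**Long-term memory.** An agent that watches the trace from time $t$ onward knows
$$\mathcal G_t\doteq\sigma(z_t,z_{t+1},\dots)=\sigma(z_t,y_{>t}).$$
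These σ-algebras decrease in $t$. The *long-term memory* is the shift-invariant σ-algebra
$$\mathcal M\doteq\bigcap_t\mathcal G_t .$$
By reverse martingale convergence, $I(w_m;\mathcal G_k)$ decreases to $I(w_m;\mathcal M)$ as $k\to\infty$. In particular, if $\mathcal M$ is trivial, then $I(w_m;z_k)\to0$ for every $m$.

**Entropy rates.** For a shift-invariant σ-algebra $\mathcal A$, let $\mathcal B_t\doteq\mathcal A\vee\sigma(y_{>t})$ and $h_{\mathcal A}\doteq H(y_0\mid\mathcal B_0)$. The chain rule gives
$$H(w_n\mid\mathcal B_0)=nh_{\mathcal A},\qquad H(w_n\mid\mathcal A)=nh_{\mathcal A}+o(n).\tag{1}$$
For a subspace $U\subset\mathbb R^K$ with orthogonal projection $\pi_U$, let
$$h_{\mathcal A}(U)\doteq\lim_n\tfrac1nH(\pi_Us_n\mid\mathcal A),\qquad \alpha_{\mathcal A}(U)\doteq I(y_0;\pi_Uz_0\mid\mathcal B_0).$$
By subadditivity, the limit is also the infimum. We write $\alpha_{\mathcal A}\doteq\alpha_{\mathcal A}(\mathbb R^K)$, and omit the subscript when $\mathcal A$ is trivial. A subspace is *rational* if integer vectors span it. For $x\in U$, let $[x]_n\doteq\lfloor\lambda^{-n}x\rfloor$, computed in a fixed orthonormal basis of $U$.

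## 4 The information in a trace

The quantity α is the projection entropy of Feng and Hu (2009). It measures the information gained when the trace is read with finer resolution.

**Lemma 4.1 (Resolution).** *For every invariant $\mathcal A$ and all subspaces $U\subset U'$,*

1. $H([\pi_Uz_0]_n\mid\mathcal B_0)=n\alpha_{\mathcal A}(U)+o(n)$,
2. $\alpha_{\mathcal A}(U)\le h_{\mathcal A}(U)$,
3. $\alpha_{\mathcal A}(U')\le\alpha_{\mathcal A}(U)+\chi(\dim U'-\dim U)$.

*Proof.* See Appendix B. ∎

So a subspace holds at most the information written into it, and each remaining direction holds at most χ nats per step. These are the only obstructions, whatever side information is given.

**Theorem 4.2 (Conditional rate).** *For every invariant $\mathcal A$,*
$$\alpha_{\mathcal A}=\inf_{U\text{ rational}}\{h_{\mathcal A}(U)+\chi\operatorname{codim}U\}.$$

*Proof.* See Appendix B. ∎

For rational $U$, write $F(U)\doteq h(U)+\chi\operatorname{codim}U$, so that $\alpha=\inf F$.

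**Lemma 4.3 (Largest minimizer).** *There are a minimizer $U_*$ of $F$ and an $\epsilon>0$ such that $F(U)\le\alpha+\epsilon$ implies $U\subset U_*$.*

*Proof.* The pair $(\pi_Us_n,\pi_{U'}s_n)$ determines $\pi_{U+U'}s_n$, and each of its entries determines $\pi_{U\cap U'}s_n$. Submodularity of entropy therefore gives
$$F(U+U')+F(U\cap U')\le F(U)+F(U').$$
Let $d$ be the largest dimension in which $F$ has infimum α. Choose $\epsilon>0$ so that $F>\alpha+2\epsilon$ in all larger dimensions. If $\dim U'=d$ and $F(U),F(U')\le\alpha+\epsilon$, then $F(U+U')\le\alpha+2\epsilon$, and hence $U\subset U'$. In particular there is only one such $U'$, so it attains the infimum. ∎

The next lemma compares a rational projection with a merging of observations.

**Lemma 4.4 (Merging).** *If $U$ is rational of dimension $d\ge1$, then some map $g$ on $\mathcal Y$ with exactly $d$ values satisfies $h(U)\ge H(g(y_0)\mid y_{<0})$.*

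*Proof.* Let the rows of $Q$ be a basis of the lattice $U\cap\mathbb Z^K$, and let ℓ be a prime dividing $b$. The rows are independent modulo ℓ, because dividing a dependence by ℓ would give a lattice point outside their integer span. Hence $y\mapsto Qy\bmod\ell$ takes at least $d$ values on $\mathcal Y$. Coarsen it to a map $g$ with exactly $d$ values.

Since $b^{n-1}Qs_n\equiv a^{n-1}Qy_{1-n}\pmod\ell$, the vector $Qs_n$ determines $g(y_{1-n})$. Thus
$$H(Qs_n\mid y_{\le-n})\ge H(g(y_0)\mid y_{<0})+H(Qs_{n-1}\mid y_{\le1-n}),$$
and induction on $n$ finishes the proof. ∎

## 5 Long-term memory

The identity $\alpha=h(U_*)+\chi\operatorname{codim}U_*$ splits the information in the trace into two parts. We now show that the first part is permanent and the second is transient.

**Theorem 5.1 (Long-term memory).** *Let $Q$ be an integer matrix with row space $U_*$. Let $\theta_t\doteq Qz_t\bmod1$, taken coordinatewise, and let $\Theta\doteq\sigma(\theta_t:t\in\mathbb Z)$. Then*
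$$\mathcal M=\bigcap_t\big(\Theta\vee\sigma(y_{>t})\big).$$
*Moreover, $H(Qs_n\mid\mathcal M)=O(1)$ and $I(w_n;\mathcal M)=H(Qs_n)+o(n)$. If the columns of $Q$ are one-hot, then every $Qy_t$ is $\mathcal M$-measurable.*

In words, the statistic $Qs_n$ of a window is remembered forever, up to a number of alternatives that does not grow with $n$. Everything else that is remembered amounts to $o(n)$ nats.

*Proof.* **The fractional parts are remembered.** Let $\pi\doteq\pi_{U_*}$. Lemma 4.1 gives $\alpha(U_*)\ge\alpha-\chi\operatorname{codim}U_*=h(U_*)$. Given $Qs_n$, the cell $[\pi z_0]_n$ has boundedly many values. Therefore
$$\begin{aligned}H(Qs_n\mid\mathcal G_0)&\le H(Qs_n\mid[\pi z_0]_n,y_{>0})\\&\le H(Qs_n)-H([\pi z_0]_n\mid y_{>0})+O(1)\le o(n).\end{aligned}\tag{2}$$

Suppose that two windows have the same $Qs_n$, and put $\delta_k\doteq Q(y_{-k}-y'_{-k})$. For $1\le j\le n$,
$$\sum_{k<j}\lambda^{k-j}\delta_k=-\sum_{j\le k<n}\lambda^{k-j}\delta_k .$$
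The denominators on the left divide a power of $a$, and those on the right divide a power of $b$. So both sides are integer vectors. Since
$$Qz_{-j}=\lambda^{-j}Qz_0-\sum_{k<j}\lambda^{k-j}Qy_{-k},$$
the pair $(z_0,Qs_n)$ determines $\theta_{-1},\dots,\theta_{-n}$. By (2),
$$u_n\doteq H(\theta_{-1},\dots,\theta_{-n}\mid\mathcal G_0)=o(n).$$
These $n$ variables are measurable for $\mathcal G_{-n}\supset\mathcal G_0$. The chain rule and stationarity thus give $u_{n+m}\ge u_n+u_m$. A nonnegative superadditive sequence that is $o(n)$ vanishes. Hence $\Theta\subset\mathcal G_0$, and by invariance $\Theta\subset\mathcal M$.

If the columns of $Q$ are one-hot, then $Qs_n$ determines $Qy_0,\dots,Qy_{1-n}$ by finite injectivity. The same superadditivity argument then proves the last assertion of the theorem.

**A lower bound on what is remembered.** The vector $Qz_t$ is bounded, so $\theta_t$ determines it up to boundedly many choices. As $Qs_n=Qz_0-\lambda^nQz_{-n}$, we get $H(Qs_n\mid\Theta)=O(1)$. By (1),
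$$h-h_\Theta=\lim_n\tfrac1nI(w_n;\Theta)\ge h(U_*).\tag{3}$$

**A matching upper bound.** Put $\mu\doteq h-h_{\mathcal M}=\lim_n\frac1nI(w_n;\mathcal M)$. For every invariant $\mathcal A$,
$$h_{\mathcal A}-\alpha_{\mathcal A}=H(y_0\mid\mathcal G_0\vee\mathcal A).$$
Since $\mathcal M\subset\mathcal G_0$, the right side is the same for $\mathcal A=\mathcal M$ as for trivial $\mathcal A$. Thus $\alpha=\mu+\alpha_{\mathcal M}$. For every $\epsilon>0$, Theorem 4.2 with $\mathcal A=\mathcal M$ now provides a rational $U$ with
$$\mu+h_{\mathcal M}(U)+\chi\operatorname{codim}U\le\alpha+\epsilon .$$
Because $\pi_Us_n$ is a function of $w_n$, we have $h(U)\le\mu+h_{\mathcal M}(U)$. So $F(U)\le\alpha+\epsilon$, and for small ε Lemma 4.3 gives $U\subset U_*$. Consequently
$$\mu\le\alpha+\epsilon-\chi\operatorname{codim}U_*=h(U_*)+\epsilon .$$
Together with (3) and $\Theta\subset\mathcal M$, this proves $\mu=h(U_*)$ and $h_\Theta=h_{\mathcal M}$.

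**Identification.** By (1), $H(w_n\mid\Theta,y_{>0})=H(w_n\mid\mathcal M,y_{>0})$ for every $n$. Given $\Theta\vee\sigma(y_{>0})$, the σ-algebra $\mathcal M$ is therefore independent of the whole trajectory, and hence of itself. This means that $\mathcal M\subset\Theta\vee\sigma(y_{>0})$. By invariance, the same holds at every time $t$. Conversely, $\Theta\vee\sigma(y_{>t})\subset\mathcal G_t$. ∎

### 5.1 Independent observations

Suppose that the observations are independent, with probabilities $p_1\ge\dots\ge p_K>0$. Let
$$H_j\doteq H(p_1+\dots+p_j,\;p_{j+1},\dots,p_K),$$
and let $j_*$ be the smallest $j\in\{1,\dots,K\}$ that minimizes
$$H_j+(j-1)\log(1/\lambda).$$
We call $y^1,\dots,y^{j_*}$ *common* and the other observations *rare*. The *censored observation* $c_t$ equals $y_t$ if $y_t$ is rare, and is a blank otherwise. Censoring loses nothing if $j_*=1$, and everything if $j_*=K$.

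**Theorem 5.2 (Rare observations).** *We have $\mathcal M=\sigma(c_t:t\in\mathbb Z)$. Moreover:*

1. *The entire censored history $(c_t)_{t\le0}$ is almost surely a function of $z_0$.*
2. *For every $m$, $I(w_m;z_k\mid c_0,\dots,c_{1-m})\to0$ as $k\to\infty$.*

*Proof.* Let $U$ be rational of dimension $d=K-j+1\ge1$, and take $g$ from Lemma 4.4. For $i<d$, the $i$ least likely values of $g$ have total probability at least $p_K+\dots+p_{K-i+1}$. Schur concavity gives $H(g(y_0))\ge H_j$. Hence
$$F(U)\ge H_j+(j-1)\chi .$$
Equality holds for the row space of the matrix $Q_j$ that adds up the first $j$ coordinates and keeps the others. The zero subspace is not a minimizer. So $U_*$ is the row space of $Q_{j_*}$.

The columns of this matrix are one-hot, and $Q_{j_*}y_t$ encodes $c_t$. Theorem 5.1 gives
$$\sigma(c)\subset\mathcal M\subset\bigcap_t\sigma(c,y_{>t}).$$
The observations are independent given $c$, so the conditional zero-one law identifies the right side with $\sigma(c)$.

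For $k\ge0$, the future $y_{>k}$ is independent of $y_{\le k}$. Conditioning a function of $y_{\le0}$ on $z_k$ is thus the same as conditioning it on $\mathcal G_k$. This proves the first item. It also gives $H(w_m\mid z_k)\uparrow H(w_m\mid c_0,\dots,c_{1-m})$, which proves the second. ∎

To translate this into value prediction, consider a *delayed recall task* $\mathcal E_k$. After the independent history $y_{\le0}$, it pays the single reward $\rho(y_{-k},\dots,y_{1-m-k})$ and terminates. Following Eberhard et al. (2025), let $\mathcal R_{\mathcal E_k}(\mathcal F_{\lambda,L})$ be half the least mean squared error in predicting the return by an $L$-Lipschitz function of the trace.

**Corollary 5.3 (Delayed recall).** *As $k\to\infty$,*
$$\inf_L\mathcal R_{\mathcal E_k}(\mathcal F_{\lambda,L})\ \uparrow\ \tfrac12\,\mathbb E\operatorname{Var}\big(\rho(w_m)\mid c_0,\dots,c_{1-m}\big).$$
*In particular, the infimum vanishes at every delay if and only if ρ depends only on the censored window.*

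*Proof.* Lipschitz functions are dense in $L^2$ of the law of the trace. So the infimum equals $\frac12\mathbb E\operatorname{Var}(\rho(w_m)\mid z_k)=\frac12\mathbb E\operatorname{Var}(\rho(w_m)\mid\mathcal G_k)$. Apply reverse martingale convergence and Theorem 5.2. ∎

Cutting the history off after $N$ steps moves the trace by $O(\lambda^N)$. The limiting error is therefore also an asymptotic lower bound for finite episodes, as long as $L\lambda^N\to0$.

### 5.2 Hidden Markov models

**Theorem 5.4 (Hidden Markov models).** *Let the observations come from a stationary finite hidden Markov model with an irreducible aperiodic state chain.*

1. *Let $K=2$. If $\lambda\le e^{-h}$, then $\mathcal M$ contains the whole trajectory. Otherwise $\mathcal M$ is trivial. In the first case, if all transition probabilities are positive, then $z_0$ alone almost surely determines the history.*
2. *Let $K$ be arbitrary. If all emission probabilities are at least $\kappa>0$ and $\lambda\ge\kappa^\kappa$, then $\mathcal M$ is trivial.*

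*Proof.* We have $F(\mathbb R\mathbf 1)=(K-1)\chi$, and no subspace of dimension at most one does better. If all subspaces of larger dimension do strictly worse, then $U_*=\mathbb R\mathbf 1$ and Θ is trivial. In that case $\mathcal M$ is the tail σ-algebra of the observations, which is trivial under our assumptions.

For $K=2$, finite injectivity gives $F(\mathbb R^2)=h$. So we are in the preceding case if $h>\chi$, and otherwise we may take $Q$ to be the identity. The history is then a function of $(z_0,y_{>0})$. If all transition probabilities are positive, the joint law of past and future dominates a positive multiple of the product of their laws. By Fubini's theorem, we can replace $y_{>0}$ by a fixed typical future.

For the second item, let $\dim U=d\ge2$ and take $g$ from Lemma 4.4. Given the past, each of its $d$ values has probability at least κ. By concavity of entropy,
$$h(U)\ge H\big(1-(d-1)\kappa,\kappa,\dots,\kappa\big)>(d-1)\kappa\log(1/\kappa)\ge(d-1)\chi .$$
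Hence $F(U)>(K-1)\chi$. ∎

In the two-state model of Eberhard et al. (2025, Section 5.2), with switching probability in $(0,1)$, the value function is thus a function of the trace for every rational $\lambda\le e^{-h}$. With 11 observations, of which half are replaced by uniform noise as in their random walk, we have $\kappa=1/22$. No rational $\lambda\ge0.87$ then has any long-term memory.

### 5.3 Parallel traces

For binary independent observations, a separate argument covers irrational λ and several traces at once. We encode the observations as $y_t\in\{0,1\}$, with $h=H(y_0)>0$. Call λ *admissible* if it is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. All rational and all transcendental $\lambda\in(0,1)$ are admissible.

**Theorem 5.5 (Parallel traces).** *Let $\mathbf z_t\in\mathbb R^d$ collect the traces with distinct admissible factors $\lambda_1,\dots,\lambda_d$. If $\prod_i\lambda_i\le e^{-h}$, then $\mathbf z_0$ almost surely determines the history. Otherwise $I(w_m;\mathbf z_k)\to0$ for every $m$.*

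*Proof.* We first state the results that we use. Let $x_0,x_1,\dots$ be i.i.d. with finite support in $\mathbb R^d$, and let $X\doteq\sum_kD^kx_k$, where $D=\operatorname{diag}(e^{-\chi_i})$ and $0<\chi_1<\dots<\chi_d$. Assume that, in every coordinate, distinct words of equal length have distinct partial sums.

Feng and Hu (2009, Theorems 2.3 and 2.11) show that
$$H(\lfloor D^{-n}X\rfloor)=nI(x_0;X)+o(n),$$
and that the law of $X$ has dimension $\sum_ig_i/\chi_i$, where $g_i\doteq I(x_0;X_i\mid X_1,\dots,X_{i-1})$. Their first formula, applied to initial sets of coordinates, gives $0\le g_i\le\chi_i$. Also $\sum_ig_i\le H(x_0)$. Rapaport (2026, Theorem 1.2) shows that the dimension equals the minimum of $d$ and the Lyapunov dimension, which is the maximum of $\sum_ig_i/\chi_i$ under these constraints. Hence
$$I(x_0;X)=\sum_ig_i=\min\Big\{H(x_0),\sum_i\chi_i\Big\}.\tag{4}$$

Now put $\bar\chi\doteq-\sum_i\log\lambda_i$. If $h\le\bar\chi$, then (4) shows that $\mathbf z_0$ determines $y_0$. It then determines $\mathbf z_{-1}$, and we iterate.

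If $h>\bar\chi$, fix $m$ and choose $N$ with $(N-m)h\ge N\bar\chi$. Divide the history into blocks of length $N$, numbered backward from 0. Let $e_i$ be the $m$ most recent observations of block $i$, and $f_i$ the others. By (4) and the chain rule,
$$I(e_{<n},f_{<n};\mathbf z_0)=nN\bar\chi .$$
Let $X$ be the contribution of all the $f_i$ to $\mathbf z_0$. It is a series of the above kind with $D=\operatorname{diag}(\lambda_i^N)$, so $H(\lfloor D^{-n}X\rfloor)=nN\bar\chi+o(n)$. The cell $\lfloor D^{-n}X\rfloor$ is determined up to boundedly many choices by $f_{<n}$, and also by $(\mathbf z_0,e_{<n})$. Thus
$$I(f_{<n};\mathbf z_0\mid e_{<n})=I(f_{<n};\mathbf z_0,e_{<n})\ge nN\bar\chi-o(n).$$
Subtracting, and using the independence of the $e_i$, we obtain
$$\sum_{i<n}I(w_m;\mathbf z_{iN})=\sum_{i<n}I(e_i;\mathbf z_0)\le I(e_{<n};\mathbf z_0)=o(n).$$
Since $I(w_m;\mathbf z_k)$ is nonincreasing for $k\ge0$, it tends to zero. ∎

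For fair bits, the traces with $\lambda=2/3$ and $\lambda=3/4$ each forget everything, but together they determine the entire history. For fair bits and $d=1$, the theorem says that the fat baker's transformation (Alexander and Yorke, 1984), with its natural measure, is an exact endomorphism for every admissible $\lambda>1/2$.

## 6 Discussion & conclusion

We determined what a memory trace retains when precision is free. For independent observations, the common ones overload their coordinates and overwrite one another, while the rare ones are stored permanently. The forgetting factor therefore decides which observations can be remembered, in addition to how quickly they fade. This complements the T-maze analysis of Eberhard et al. (2025), where the corridor is deterministic and λ close to one is the right choice.

Our results give no rate of forgetting, and no bound on the Lipschitz constants needed to approximate the exact decoders. For irrational λ, we treat only binary independent observations. Appendix A shows that the all-or-nothing behavior of Theorem 5.2 can fail without rationality or without independence.

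## A Examples of partial memory

**Example A.1 (Irrational λ).** Let $y_t\in\{0,1\}$ be fair bits, and let $\lambda=1/\varphi$ with φ the golden ratio. As in Erdős (1939), we use that $\varphi^k+(-\lambda)^k$ is an integer. It follows that
$$\varphi^tz_t-\sum_{k>t}(-\lambda)^ky_k\pmod1$$
does not depend on $t\ge0$, so it is $\mathcal M$-measurable. Flipping $y_1$ changes it, so $\mathcal M$ is nontrivial. But $\mathcal M$ does not determine $y_0$, because the windows $(1,0,0)$ and $(0,1,1)$ have the same trace.

**Example A.2 (Dependent observations).** Let $K=3$ and $\lambda=2/3$. Form a stationary process by concatenating the words $y^3$ and $y^2y^1$, chosen by fair coin flips. Its entropy rate is $h_0=\frac23\log2>\chi$, and the occurrence times of any one observation determine it. Also $(2,-3,0)z_t=-3\,[y_t=y^2]$. Hence $h(U)=0$ for $U\doteq\operatorname{span}\{\mathbf 1,(2,-3,0)\}$.

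Now replace each observation by a uniform one with probability ε. This changes all the entropy rates above by $o(1)$ as $\epsilon\to0$. For small ε we get $F(U)<\min\{h,2\chi\}$, so $\dim U_*=2$. With Lemma 4.4, we have $0<h(U_*)\le h(U)=o(1)$. By Theorem 5.1, the long-term memory is nontrivial, but too small to contain the occurrence times of any observation.

## B Proofs

We follow Hochman's (2014; 2015) strategy: remove the saturated directions, and show that what remains has no entropy at finer exponential scales. In place of his inverse theorem, we use a Gaussian calculation that tolerates dependence. Measuring entropy by local variance is an idea found in Wu and Verdú (2011) and Kittle and Kogler (2026). The final passage to a rational subspace is in the spirit of Rapaport (2022).

Throughout, $G,G_1,G_2$ are standard Gaussian vectors in the subspace at hand, independent of each other and of the trajectory. We use the following standard facts for bounded $X$, and their conditional versions.

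- **(G1)** $I(X;X+rG)$ and $H(\lfloor X/r\rfloor)$ differ by at most a constant depending on the dimension. Indeed, given its cell, $X$ has bounded signal-to-noise ratio, and $\lfloor X/r\rfloor-\lfloor X/r+G\rfloor$ has bounded entropy.
- **(G2)** $-r\frac{d}{dr}I(X;X+rG)=\mathbb E|G-\mathbb E[G\mid X+rG]|^2$ (Guo et al., 2005).
- **(G3)** The Fisher information matrix of $X+rG$ is $\mathcal I=r^{-2}\mathbb E[\beta\beta^\top]$, where $\beta=\mathbb E[G\mid X+rG]$. Adding independent noise can only decrease it. By de Bruijn's identity, adding Gaussian noise of variance τ along a unit vector $v$ thus raises the differential entropy by at most $\frac\tau2v^\top\mathcal Iv$ (see Dembo et al., 1991).

**Proof of Lemma 4.1.** Let $Z\doteq\pi_Uz_0$ and $\Phi_U(n)\doteq I(Z;Z+\lambda^nG\mid\mathcal B_0)$. Revealing $y_0$ first and using stationarity gives
$$\Phi_U(n)-\Phi_U(n-1)=I(y_0;Z+\lambda^nG\mid\mathcal B_0)\ \uparrow\ \alpha_{\mathcal A}(U).\tag{5}$$
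The convergence follows from data processing and lower semicontinuity of mutual information. With (G1), this proves the first item. For the second, note that $[Z]_n$ has boundedly many values given $\pi_Us_n$. For the third, note that $[\pi_{U'}z_0]_n$ has $O(\lambda^{-n(\dim U'-\dim U)})$ values given $[Z]_n$. ∎

**Proof of Theorem 4.2.** Lemma 4.1 shows that $\alpha_{\mathcal A}$ is at most the infimum. For the converse, choose a real subspace $U$ of least dimension $d$ such that
$$\alpha_{\mathcal A}=\alpha_{\mathcal A}(U)+\chi\operatorname{codim}U.\tag{6}$$
The whole space qualifies, so such a $U$ exists. If $d=0$ we are done. Otherwise put $\pi\doteq\pi_U$ and $Z\doteq\pi z_0$.

*Step 1: a limiting Fisher matrix.* Since
$$\pi z_{m+1}+\lambda^{m+1}G=\pi y_{m+1}+\lambda(\pi z_m+\lambda^mG),$$
the σ-algebras $\mathcal B_m\vee\sigma(\pi z_m+\lambda^mG)$ decrease in $m$. Hence
$$\beta_m\doteq\mathbb E[G\mid\mathcal B_m,\ \pi z_m+\lambda^mG]$$
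is a reverse martingale, and converges in $L^4$ to some β. It follows that, in $L^2$,
$$J_m\doteq\mathbb E[\beta_m\beta_m^\top\mid\mathcal B_m]\ \to\ J\doteq\mathbb E\Big[\beta\beta^\top\,\Big|\,\bigcap_m\mathcal B_m\Big].$$
For $j\ge i$, we have $\mathbb E[\beta_j\mid\mathcal B_i]=\mathbb E[\beta_j-\beta_i\mid\mathcal B_i]$ and $\mathbb E[\beta_jG^\top\mid\mathcal B_i]=\mathbb E[\beta_j\beta_i^\top\mid\mathcal B_i]$. Therefore
$$\eta_i\doteq\sup_{j\ge i}\Big(\|\mathbb E[\beta_j\mid\mathcal B_i]\|_2+\|\mathbb E[\beta_jG^\top\mid\mathcal B_i]-J\|_2\Big)\to0.\tag{7}$$

By (G3), $\lambda^{-2m}J_m\circ T^{-m}$ is the Fisher matrix of $Z+\lambda^mG$ given $\mathcal B_0$, and it increases with $m$. Thus $J_{m+1}\succeq\lambda^2J_m\circ T$, and in the limit $\ker J\subset\ker(J\circ T)$. The dimensions of these two kernels have the same distribution, so the kernels agree almost surely. By ergodicity, $\ker J$ is deterministic.

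*Step 2: $J$ is invertible.* Suppose that $v\in\ker J$ is a unit vector, and let $U'\doteq U\cap v^\perp$. Let $\Psi(i,j)$ be the information about $Z$, given $\mathcal B_0$, in an observation of $Z$ with Gaussian noise of standard deviation $\lambda^i$ along $v$ and $\lambda^j$ along $U'$. Thus $\Psi(i,i)=\Phi_U(i)$.

Write Ψ as the differential entropy of the observation minus that of the noise. Then (G3) gives
$$\Psi(m+k,m+k)-\Psi(m,m+k)\ge k\chi-\tfrac12\lambda^{-2k}\,\mathbb E[v^\top J_{m+k}v].$$
By the chain rule and stationarity, $\Psi(m,m+k)-\Psi(0,k)$ is the information about $w_m$ in the observation that defines $\Psi(m,m+k)$. This increases with $k$, so
$$\Psi(m,m+k)-\Psi(m,m)\ge\Psi(0,k)-\Psi(0,0)\ge\Phi_{U'}(k)-\Phi_U(0).$$
Add the two inequalities and let $m\to\infty$. By (5),
$$k\alpha_{\mathcal A}(U)\ge k\chi+\Phi_{U'}(k)-\Phi_U(0).$$
Dividing by $k$ and letting $k\to\infty$ gives $\alpha_{\mathcal A}(U)\ge\chi+\alpha_{\mathcal A}(U')$. With Lemma 4.1, this shows that $U'$ satisfies (6), contradicting minimality.

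*Step 3: finite traces have no fine structure.* Fix an integer $M\ge2$, and put $S\doteq\pi s_n$ and $R\doteq Z-S$. We claim that
$$H([S]_{Mn}\mid\mathcal B_0)\le n\alpha_{\mathcal A}(U)+o(n).\tag{8}$$
Write $\mathbb E_0$ for expectations that are additionally conditioned on $\mathcal B_0$.

We first show that $S$ and $R$ are nearly independent at these scales. Let $B_*\doteq R+\lambda^{Mn}G_2$ and $w'\doteq(y_{-n},\dots,y_{1-Mn})$. Given $w'$, the observation $B_*$ has bounded signal-to-noise ratio. By (G1) and (1),
$$I(S;B_*\mid\mathcal B_0)\le I(w_n;w'\mid\mathcal B_0)+O(1)\le H(w'\mid\mathcal A)-H(w'\mid\mathcal B_{-n})+O(1)=o(n).$$
For $r>0$, let $A\doteq S+rG_1$ and
$$e(r)\doteq\big\|\mathbb E_0[G_1\mid A,B_*]-\mathbb E_0[G_1\mid A]\big\|_2^2 .$$
Integrating (G2) for the finitely supported $S$, with and without conditioning on $B_*$, gives
$$\int_0^\infty e(r)\,\frac{dr}r=H(S\mid\mathcal B_0)-H(S\mid B_*,\mathcal B_0)=o(n).\tag{9}$$

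Now fix $\epsilon_0\le1/2$. Every $r\in(\epsilon_0\lambda^{Mn},\epsilon_0\lambda^n]$ has a unique form $r=\epsilon\lambda^j$ with $n\le j<Mn$ and $\lambda\epsilon_0<\epsilon\le\epsilon_0$. Put
$$B\doteq R+\lambda^jG_2,\qquad\xi\doteq G_1-\mathbb E_0[G_1\mid A],\qquad\phi(x)\doteq\mathbb E_0[G_2\mid Z+\lambda^jG_2=x].$$
The variable $\hat g\doteq\phi(Z+\lambda^jG_2)$ is $\beta_j\circ T^{-j}$, with $G_2$ in place of $G$. We estimate $\mathbb E_0[\phi(A+B)\xi^\top]$ in two ways. Below, $C$ and the constants in $O(\cdot)$ depend only on $d$.

We have $A+B=Z+\lambda^j(G_2+\epsilon G_1)$. Given $G_1$, shifting $G_2$ by $\epsilon G_1$ amounts to multiplying by the density
$$D\doteq\exp\big(\epsilon G_2^\top G_1-\tfrac12\epsilon^2|G_1|^2\big).$$
Direct Gaussian integration gives $\|D\|_2\le C$ and $\|D-1-\epsilon G_2^\top G_1\|_2\le C\epsilon^2$. In particular,
$$\mathbb E|\phi(A+B)|^2=\mathbb E[|\hat g|^2D]\le C.$$

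For the first estimate, note that $\phi(A+B)$ is determined by $(A,B,\mathcal B_0)$. So ξ may be replaced by $\mathbb E_0[G_1\mid A,B]-\mathbb E_0[G_1\mid A]$. This has squared $L^2$ norm at most $e(r)$, because $B$ is a noisier observation of $R$ than $B_*$. Thus
$$\big\|\mathbb E_0[\phi(A+B)\xi^\top]\big\|_1\le C\sqrt{e(r)}.\tag{10}$$

For the second estimate, note that ξ does not involve $G_2$. With an error measured in $L^1$,
$$\mathbb E_0[\phi(A+B)\xi^\top]=\mathbb E_0[\hat gD\xi^\top]=\mathbb E_0[\hat g\xi^\top]+\epsilon\,\mathbb E_0[\hat gG_2^\top G_1\xi^\top]+O(\epsilon^2).$$
Both ξ and $G_1$ are measurable for $\mathcal B_{-n}\vee\sigma(G_1)$. Condition on this σ-algebra, and apply (7) with $i=j-n$, shifted by $T^{-j}$. This replaces $\hat g$ by zero and $\hat gG_2^\top$ by $\tilde J\doteq J\circ T^{-j}$, at a cost of $O(\eta_{j-n})$ in $L^1$. The matrix $\tilde J$ is $\mathcal B_0$-measurable, and
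$$\mathbb E_0[G_1\xi^\top]=\mathbb E_0[\xi\xi^\top]\doteq\Xi .$$
Comparing with (10), we find
$$\|\tilde J\,\Xi\|_1\le C\epsilon+C\epsilon^{-1}\big(\sqrt{e(r)}+\eta_{j-n}\big).$$

Let $q(\tau)$ be the probability that $J$ has an eigenvalue below τ. By Step 2, $q(\tau)\to0$ as $\tau\to0$. Since $0\preceq\Xi\preceq\mathrm{Id}$,
$$\mathbb E|\xi|^2=\mathbb E\operatorname{tr}\Xi\le d\,q(\tau)+C\tau^{-1}\|\tilde J\,\Xi\|_1 .$$
Integrate this against $dr/r$ over $(\epsilon_0\lambda^{Mn},\epsilon_0\lambda^n]$, an interval of measure $\chi(M-1)n$. The terms with $\sqrt{e(r)}$ contribute $o(n)$ by (9) and Cauchy–Schwarz. Those with $\eta_{j-n}$ contribute $o(n)$ by (7). By (G2) and (G1),
$$\limsup_n\tfrac1n\Big(H([S]_{Mn}\mid\mathcal B_0)-H([S]_n\mid\mathcal B_0)\Big)\le\chi M\big(d\,q(\tau)+C\epsilon_0/\tau\big).$$
Let $\epsilon_0\to0$ and then $\tau\to0$. As $[S]_n-[Z]_n$ is bounded, Lemma 4.1 yields (8).

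*Step 4: passing to a rational subspace.* Choose $M$ with $\lambda^M<b^{-K}$. Let $\Delta_n$ be the set of differences $s_n-s_n'$ over all pairs of windows with the same $[S]_{Mn}$. These vectors are uniformly bounded, belong to $b^{-n}\mathbb Z^K$, and lie within $O(\lambda^{Mn})$ of $U^\perp$.

Suppose that $K-d+1$ of them were linearly independent. Their parallelepiped would have volume at least $b^{-nK}$, by integrality of the rescaled Gram determinant. Its volume would also be at most a constant times $\lambda^{Mn}$, because $\dim U^\perp=K-d$. For large $n$ this is impossible.

Thus $U_n\doteq\Delta_n^\perp$ is rational with $\operatorname{codim}U_n\le\operatorname{codim}U$, and $[S]_{Mn}$ determines $\pi_{U_n}s_n$. By subadditivity, (8) and (1),
$$n\,h_{\mathcal A}(U_n)\le H(\pi_{U_n}s_n\mid\mathcal A)\le H([S]_{Mn}\mid\mathcal B_0)+I(w_n;y_{>0}\mid\mathcal A)\le n\alpha_{\mathcal A}(U)+o(n).$$
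With (6), this gives $h_{\mathcal A}(U_n)+\chi\operatorname{codim}U_n\le\alpha_{\mathcal A}+o(1)$, as required. ∎
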